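# Weak Limits and Strong Convergence Defects of Self-Adaptive Projection Gradient Methods: A Classification on Compact Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Hu, Yu and Zhuang (J Optim Theory Appl 183:520–534, 2019) proved that a family of self-adaptive projection gradient methods for the multiple-sets split feasibility problem converges weakly. We ask what more can be said about this convergence. Each starting point determines a weak limit and a *defect*, the limiting distance from the iterates to that limit. Fix any method of the family that uses exact projections onto at least two sets in the domain space, with parameters independent of the starting point. For compact solution sets and compact sets of starting points, we prove that two functions are the limit and the defect of some problem in Hilbert space if and only if they satisfy the semicontinuity condition forced by Fejér monotonicity. In particular, the points of a segment from which convergence is strong can form an arbitrary $G_\delta$ set, even when the solution is unique, and the weak limit can depend discontinuously on the starting point. Neither is possible with the classical constant step size.

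**Keywords** Multiple-sets split feasibility problem · Self-adaptive step size · Weak and strong convergence · Fejér monotonicity

**Mathematics Subject Classification** 90C25 · 47J25 · 26A15

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex set whose image under a linear operator lies in another closed convex set. The multiple-sets split feasibility problem (MSSFP) of Censor et al. [2] allows finitely many sets on each side. The classical algorithms for these problems [2–4] use a constant step size that depends on the norm of the operator. López et al. [5] removed this dependence with a step size of Polyak's type [6], and Wen et al. [7] gave cyclic and simultaneous versions for the MSSFP. Wang et al. [8] repaired the analysis in [7] and proved weak convergence for a whole family of methods with intermittent weights.

Under regularity assumptions, methods of this kind converge strongly or linearly [9,10]. Without such assumptions, strong convergence can fail. This was shown by Hundal [11] for alternating projections and by Bauschke et al. [12] for averaged projections. Recent examples concern Cesàro means [13] and the Douglas–Rachford algorithm [14]. All these examples iterate nonexpansive maps. Their weak limit is therefore a nonexpansive function of the starting point, and the starting points with strong convergence form a closed set. The self-adaptive step is only quasi-nonexpansive. For the iterates of a continuous quasi-nonexpansive map, Chaoha [15] proved that the limit is continuous on the set where convergence is strong. We know of no published description of what can happen outside that set for the methods of [7,8].

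In this paper, we give such a description for compact solution sets and compact sets of starting points. Let $L(x)$ be the weak limit from the starting point $x$, and let $\Delta(x)$ be the limiting distance from the iterates to $L(x)$. Fejér monotonicity implies that $\Delta^2+\|L-\zeta\|^2$ is upper semicontinuous for every solution $\zeta$. Theorem 4.1 shows that there is no other restriction. It holds for every method in [8, Algorithm 3.1] with intermittent control, parameters fixed in advance and at least two sets in the domain space. This includes the cyclic and simultaneous methods. Thus, where the examples in [11,12] exhibit an orbit that fails to converge strongly, we prescribe the limit and the exact size of the failure at every point of a compact set. Our problems are infinite-dimensional, as any example with a nonzero defect must be.

Three ingredients are adapted from earlier work: Hundal's idea of turning an orbit slowly through an orthonormal sequence [11], Baire's monotone approximation of semicontinuous functions, and a standard density argument for ridge functions [16]. They are prepared in Sect. 2. The main step, in Sect. 3, uses the denominator of the self-adaptive step size to steer all the orbits at once. Section 4 contains the classification and its consequences, and Sect. 5 concludes.

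## 2 Notations and Preliminary Results

All Hilbert spaces are real, and all compact sets of starting points or solutions are nonempty. We write $\mathbb P_C$ and $d_C$ for the projection onto and the distance to a closed convex set $C$, and $a_+:=\max\{a,0\}$. Let $A:\mathbb H_1\to\mathbb H_2$ be bounded and linear, and let $C_i\subseteq\mathbb H_1$ and $Q_j\subseteq\mathbb H_2$ be closed and convex. The MSSFP is to find

$$x\in\bigcap_{i=1}^tC_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^rQ_j. \tag{1}$$

Its solution set $S$ is assumed nonempty. Given $\beta_j>0$, set $p(x):=\frac12\sum_j\beta_jd_{Q_j}^2(Ax)$.

**Algorithm 2.1** ([8, Algorithm 3.1]) Given $x_0\in\mathbb H_1$, and with $\frac00:=0$, iterate

$$x_{n+1}:=\sum_{i=1}^t\omega_i^n\,\mathbb P_{C_i}\big(x_n-\lambda_n\nabla p(x_n)\big),\qquad \lambda_n:=\frac{\rho_n\,p(x_n)}{\|\nabla p(x_n)\|^2}.$$

Throughout, the parameters are fixed, do not depend on $x_0$, and satisfy the assumptions of [8]:

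- $0<\underline\rho\le\rho_n\le\bar\rho<4$;
- $\omega_i^n\ge0$ and $\sum_i\omega_i^n=1$, and every positive weight exceeds a fixed $\delta>0$;
- for some $q$, each index receives a positive weight in every $q$ consecutive steps.

**Theorem 2.1** ([8, Theorem 3.1 and its proof]) *The sequence $\{x_n\}$ converges weakly to a point of $S$. Moreover, $p(x_n)\to0$, and $\|x_n-\zeta\|$ is nonincreasing for each $\zeta\in S$.*

We denote the weak limit by $L(x_0)$ and call $\Delta(x_0):=\lim_n\|x_n-L(x_0)\|$ the *defect*. Convergence is strong exactly when the defect vanishes.

**Lemma 2.1** *Let $\Gamma,\Gamma'$ be nonempty compact subsets of a Hilbert space, with $\min_\Gamma\langle y,\cdot\rangle>\max_{\Gamma'}\langle y,\cdot\rangle$ for some $y$. Then the functions $u_+$, where $u$ is continuous, affine and negative on $\Gamma'$, span a dense subspace of $C(\Gamma)$.*

**Proof** The set $O$ of all such $y$ is open and closed under addition. For $y\in O$, the functions $(\langle y,\cdot\rangle-\beta)_+$ with $\beta>\max_{\Gamma'}\langle y,\cdot\rangle$ span, on $\Gamma$, all continuous piecewise affine functions of $\langle y,\cdot\rangle$. Hence the closed span contains $\exp\langle y,\cdot\rangle$. These exponentials span an algebra that separates points and vanishes nowhere, so the Stone–Weierstrass theorem applies. $\square$

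Let $Z$ be a compact convex subset of a Hilbert space $E$, and put $\Omega:=\mathbb R_+\times Z\subseteq\mathbb R\times E$. For $w=(\xi,z)\in\Omega$, define

$$\psi_w(\zeta):=\xi^2+\|z-\zeta\|^2\quad\text{for each }\zeta\in Z.$$

We write $w\prec w'$ if $\psi_w<\psi_{w'}$ everywhere on $Z$. The functions $\psi_w$ share a Lipschitz constant. Comparing their minima, and their values at $z$ and $z'$, gives

$$\max\{|\xi^2-\xi'^2|,\ \|z-z'\|^2\}\le\|\psi_w-\psi_{w'}\|_\infty. \tag{2}$$

They also form a convex set: a convex combination $\sum_j\chi_j\psi_{w_j}$ equals $\psi_w$, where

$$z=\sum_j\chi_jz_j,\qquad \xi^2=\sum_j\chi_j\big(\xi_j^2+\|z_j-z\|^2\big). \tag{3}$$

**Lemma 2.2** *Let $K$ be a compact metric space, and let $\Phi=(g,f):K\to\Omega$. Suppose that $s\mapsto\psi_{\Phi(s)}(\zeta)$ is upper semicontinuous for each $\zeta\in Z$; in particular, $g$ is bounded. Let $\zeta_0\in Z$ and $R>\sup g+\operatorname{diam}Z$. Then there are continuous maps $F_k:K\to\Omega$ with positive first coordinates such that $F_0\equiv(R,\zeta_0)$, and $F_{k+1}\prec F_k$ and $F_k\to\Phi$ pointwise.*

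**Proof** For each $w\in\Omega$, the set $\{s:\Phi(s)\prec w\}$ is open. This follows by applying upper semicontinuity on a sufficiently fine finite net of $Z$ and using the common Lipschitz constant.

For $\zeta$ in a countable dense subset of $Z$ and $c\in\mathbb Q$, write the open set $\{s:\psi_{\Phi(s)}(\zeta)<c\}$ as a countable union of compact sets $B$. Enumerate all resulting triples $(\zeta,c,B)$.

Clearly $\Phi\prec F_0$. Suppose that $\Phi\prec F_k$, and let $(\zeta,c,B)$ be the $k$th triple. For each $s$, increase the first coordinate of $\Phi(s)$ slightly to obtain $w_s$ with $\Phi(s)\prec w_s\prec F_k(s)$, and with $\psi_{w_s}(\zeta)<c$ if $s\in B$. Then $\Phi\prec w_s\prec F_k$ on a neighborhood of $s$, which we take disjoint from $B$ if $s\notin B$. Let $\{\chi_j\}$ be a partition of unity subordinate to finitely many of these neighborhoods, belonging to points $s_j$. Using (3), define $F_{k+1}$ by

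$$\psi_{F_{k+1}(s)}=\sum_j\chi_j(s)\psi_{w_{s_j}}.$$

This map is continuous, $\Phi\prec F_{k+1}\prec F_k$, and $\psi_{F_{k+1}(s)}(\zeta)<c$ for $s\in B$.

It follows that $\psi_{F_k(s)}\to\psi_{\Phi(s)}$ on a dense subset of $Z$, hence uniformly on $Z$. By (2), $F_k(s)\to\Phi(s)$. The first coordinates are positive because $\psi_{F_k(s)}>\psi_{\Phi(s)}\ge0$. $\square$

From now until the end of Sect. 3, let $t\ge2$ and $\alpha_n:=\omega_1^n$. For closed convex cones $D_1,D_2$, put

$$U_n:=\alpha_n\mathbb P_{D_1}+(1-\alpha_n)\mathbb P_{D_2},\qquad U_{n,m}:=U_{n-1}\cdots U_m.$$

These maps are nonexpansive and positively homogeneous. By Theorem 2.1 with $p\equiv0$, every orbit $\{U_{n,m}y\}_{n\ge m}$ converges weakly to a point of $D_1\cap D_2$. We need a version of Hundal's example that works for the given weights and in which all orbits are asymptotically proportional.

**Lemma 2.3** *There are closed convex cones $D_1,D_2\subseteq\ell^2$ with $D_1\cap D_2=\{0\}$, and an orbit $c_n=U_{n,0}c_0$, such that:*

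- (i) *$c_n\rightharpoonup0$ and $\|c_n\|\downarrow1$;*
- (ii) *for each $m\ge0$ and $y\in\ell^2$, there is $\xi\ge0$ with $\|U_{n,m}y-\xi c_n\|\to0$.*

**Proof** Let $e_0,e_1,\dots$ be the standard basis, and set $D_2:=e_0^\perp$. For $k\ge1$, $1\le i\le2^k$ and $\vartheta=i\pi/2^{k+1}$, consider the pair

$$u=\cos\vartheta\,e_k+\sin\vartheta\,e_{k+1},\qquad v=\sin\vartheta\,e_k-\cos\vartheta\,e_{k+1}.$$

List these pairs as $(u_j,v_j)_{j\ge1}$, in the lexicographic order of $(k,i)$. Then $\langle v_i,u_j\rangle\le0$ for $i\le j$. Put $g_0:=e_1$ and $g_j:=\langle g_{j-1},u_j\rangle u_j$. We have $g_{j-1}=g_j+s_jv_j$ with $s_j>0$, and

$$\|g_j\|\ge\gamma:=\prod_{k\ge1}\big(\cos(\pi/2^{k+1})\big)^{2^k}>0.$$

Let $D^0$ be the nonnegative cone of $\ell^2$. For numbers $\varepsilon_j>0$ to be chosen, set

$$D^j:=\{y\in D^{j-1}:\langle e_0,y\rangle\ge\varepsilon_j\langle v_j,y\rangle\}.$$

Let $U^j_{n,m}$ be the maps associated with $(D^j,D_2)$. Recall that projections onto an increasing or decreasing sequence of closed convex cones converge pointwise to the projection onto the closed union or the intersection, respectively [17, Chap. 29]. We use three facts.

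(a) As $\varepsilon_j\downarrow0$, the cone $D^j$ increases to a dense subset of $D^{j-1}$. Hence $U^j_{n,m}\to U^{j-1}_{n,m}$ uniformly on compact sets, for fixed $n$ and $m$.

(b) For every $\varepsilon_j>0$ and every $m$, we have $U^j_{n,m}g_{j-1}\to g_j$. Indeed, the triangle

$$\{g_j+\lambda v_j+\eta e_0:\ 0\le\lambda\le s_j,\ 0\le\eta\le\varepsilon_j\lambda\}$$

lies in $D^{j-1}$. It is invariant under $\mathbb P_{D_2}$ and under the projection onto the halfspace defining $D^j$, which therefore agrees with $\mathbb P_{D^j}$ on it. Its only point in $D^j\cap D_2$ is $g_j$.

(c) Suppose that $u_j=e_{k+1}$, and put $Y_k:=\operatorname{span}\{e_0,\dots,e_{k+1}\}$. This space is invariant under $\mathbb P_{D^j}$ and $\mathbb P_{D_2}$. Since $e_1,\dots,e_k$ occur among $v_1,\dots,v_j$, we have $Y_k\cap D^j\cap D_2=\mathbb R_+e_{k+1}$. Thus the distance from $U^j_{n,m}y$ to this ray tends to zero, uniformly on the compact unit ball of $Y_k$.

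We choose $\varepsilon_j$ and $0=n_0<n_1<\cdots$ inductively so that, for all $i\le j$,

$$\|U^j_{n_i,0}g_0-g_i\|<\gamma/2, \tag{4}$$

$$\max_{m\le k,\ y\in Y_k,\ \|y\|\le1}d_{\mathbb R_+e_{k+1}}(U^j_{n_i,m}y)<1/k\quad\text{if }i\ge1\text{ and }u_i=e_{k+1}. \tag{5}$$

By (a), a small $\varepsilon_j$ preserves the inequalities with $i<j$. By (b), nonexpansiveness and (c), a large $n_j$ then gives those with $i=j$.

Set $D_1:=\bigcap_jD^j$. Then $D_1\cap D_2=\{0\}$, and (4) and (5) hold non-strictly for $U$. By (4), the orbit of $g_0$ has norms at least $\gamma/2$. A positive multiple of it satisfies (i).

Finally, let $y_n:=U_{n,m}y$ and $\xi:=\lim\|y_n\|$. Let $m_k$ be the time $n_i$ with $u_i=e_{k+1}$. By (5), homogeneity, nonexpansiveness and the density of $\bigcup_kY_k$, we have $\|y_{m_k}-\xi e_{k+1}\|\to0$. Likewise, $\|c_{m_k}-e_{k+1}\|\to0$. The nonincreasing sequence $\|y_n-\xi c_n\|$ therefore tends to zero. $\square$

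## 3 Steering Projection Gradient Methods by Linear Inequalities

In this section, we fix the sets $C_i$ and show how adding linear inequalities to the constraint $Ax\in Q$ changes the asymptotic behavior of the iterates. Let $K$ be a compact subset of a Hilbert space $E_0$. Put $V:=\mathbb R\times E_0$, let $\mathcal V$ be the Hilbert sum of copies of $V$ indexed by $k\ge1$, and set

$$X:=\ell^2\times E\times\mathcal V^2,\qquad\mathbb H_1:=X\times\mathbb R.$$

With $M_1:=\{(y,0):y\in\mathcal V\}$ and $M_2:=\{(y,y):y\in\mathcal V\}$, define

$$C_1:=D_1\times Z\times M_1\times\{0\},\qquad C_2=\dots=C_t:=D_2\times Z\times M_2\times\{0\}.$$

We identify $X$ with $X\times\{0\}$, and $Z$ with $C_1\cap C_2$. Given $R>0$ and $\zeta_0\in Z$, the starting points are

$$x_0(s):=\big(Rc_0,\ \zeta_0,\ (y(s),0)\big),\qquad y(s):=\big(2^{-k/2}(1,s)\big)_{k\ge1}. \tag{6}$$

This is an affine isometry in $s$.

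Each factor has its own role. The first carries the defect, and the second carries the weak limit. The third consists of countably many *labels* $(y_k,y_k')\in V^2$, each recording $s$ and the time. The last factor is erased by every projection, but it contributes to $\|\nabla p\|$ and so controls the step size.

Let $T_n:X\to X$ be the restriction of $\sum_i\omega_i^n\mathbb P_{C_i}$. Define linear maps $\iota_n:\mathbb R\times E\to X$ by $\iota_n(\xi,z):=(\xi c_n,z,0)$. Then $\|w\|\le\|\iota_nw\|\le\|c_n\|\|w\|$, and

$$T_n\iota_nw=\iota_{n+1}\mathbb P_\Omega w\quad\text{for each }w\in\mathbb R_+\times E. \tag{7}$$

On every label, $T_n$ acts by the same $2\times2$ matrix. From any starting time, the products of these matrices tend to zero, by Theorem 2.1 applied to two lines in the plane. Let $(b_n,b_n')$ be the orbit of $(1,0)$ under these matrices, and put $h_n:=2b_n+b_n'$. Direct calculation gives $b_n>0$ and

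$$b_{n+1}'=\tfrac12(1-\alpha_n)(b_n+b_n'),\qquad b_{n+1}-b_{n+1}'=\alpha_nb_n,$$

$$h_n-h_{n+1}=\alpha_nb_n'+\tfrac12(1-\alpha_n)(b_n-b_n').$$

Thus $h_n>0$ and $h_n\downarrow0$. Moreover, for $n\ge1$,

$$h_{n+1}=h_n\ \Longrightarrow\ \alpha_n=\alpha_{n-1}\in\{0,1\}. \tag{8}$$

A *plateau* is a maximal interval of integers on which $h_n$ is constant. Every plateau is finite. Define $\pi_k:X\to V$ by $\pi_kx:=2^{k/2}(2y_k+y_k')$. If a sequence starts at (6) and its $k$th label is changed only by the maps $T_n$, then

$$\pi_kx_n(s)=h_n(1,s). \tag{9}$$

A *system* $\mathcal A$ is a finite or countable list of pairs $(a_j,\kappa_j)$. Here $a_j$ is a continuous affine function on $X$ that is negative on $Z$, $\kappa_j\in\mathbb R$, and we require

$$|\mathcal A|:=\sum_j\big(a_j(0)^2+\|\nabla a_j\|^2+\kappa_j^2\big)<\infty.$$

A system defines a problem (1) with $\mathbb H_2:=\ell^2$,

$$A(x,\lambda):=(\langle\nabla a_j,x\rangle+\kappa_j\lambda)_j,\qquad Q_1=\dots=Q_r:=\{y:y_j\le-a_j(0)\text{ for all }j\},$$

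where unused coordinates of $A$ are zero. The operator $A$ is Hilbert–Schmidt, and $S=Z$. The step $\lambda_n\nabla p$ is unchanged when $p$ is multiplied by a positive constant. We may therefore take $p_{\mathcal A}(x,\lambda)=\frac12\sum_j(a_j(x)+\kappa_j\lambda)_+^2$.

The iterates from (6) remain in $X$. With $\theta_n:=\rho_n/2$, they satisfy $x_{n+1}=T_n(x_n-\theta_nG_{\mathcal A}(x_n))$, where

$$G_{\mathcal A}:=\frac{\big(\sum_j(a_j)_+^2\big)\sum_j(a_j)_+\nabla a_j}{\big\|\sum_j(a_j)_+\nabla a_j\big\|^2+\big(\sum_j\kappa_j(a_j)_+\big)^2}. \tag{10}$$

The denominator is $\|\nabla p_{\mathcal A}\|^2$. It is positive wherever $p_{\mathcal A}>0$, since $p_{\mathcal A}$ is convex and vanishes on $Z$. Multiplying all pairs by one positive constant does not change $G_{\mathcal A}$.

**Definition 3.1** A finite system $\mathcal A$ is *admissible with horizon $N$* if $p_{\mathcal A}(x_n(s))>0$ for all $n<N$ and $s\in K$, and

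$$\sup\{a_j(x_n(s)):n\ge N,\ s\in K\}<0\quad\text{for each }j.$$

For an admissible system, each $x_n(\cdot)$ is continuous, and $x_{n+1}=T_nx_n$ for $n\ge N$. By Lemma 2.3(ii), there is a unique map $F:K\to\Omega$ such that

$$\|x_n(s)-\iota_nF(s)\|\to0. \tag{11}$$

We call $F$ the *state* of $\mathcal A$. It is continuous, since $\|F(s)-F(s')\|\le\|x_N(s)-x_N(s')\|$. By (7), the convergence in (11) is monotone for $n\ge N$, so it is uniform by Dini's theorem. The empty system is admissible, with horizon $0$ and state $(R,\zeta_0)$.

An *$\varepsilon$-extension* of $\mathcal A$ is an admissible system $\mathcal A'\supseteq\mathcal A$ with $|\mathcal A'\setminus\mathcal A|\le\varepsilon$ and horizon $N'>N$, whose iterates and state satisfy

$$\|x'_{N'}(s)-\iota_{N'}F'(s)\|\le\varepsilon\quad\text{for each }s\in K.$$

**Lemma 3.1** *Let $\mathcal A$ be admissible with horizon $N$, and let $\varepsilon>0$. There is $\varepsilon'>0$ such that adding any system $\mathcal B$ with $|\mathcal B|\le\varepsilon'$ changes $x_n(s)$ by at most $\varepsilon$, for all $n\le N$ and $s\in K$.*

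**Proof** On bounded sets, $p_{\mathcal B}$ and $\nabla p_{\mathcal B}$ are uniformly $O(|\mathcal B|)$, while $p_{\mathcal A}$ and $\nabla p_{\mathcal A}$ are Lipschitz. Also, $\|\nabla p_{\mathcal A}\|$ is bounded away from zero near the compact set $\{x_n(s):n<N,\ s\in K\}$. The assertion follows by induction on $n\le N$. $\square$

The next lemma moves the state in one direction, by an amount that may depend on $s$.

**Lemma 3.2** *For each $\eta\in\,]0,1[$, there is $\nu>0$ with the following property. Let $\mathcal A$ be admissible with state $F$. Let $\ell=\langle v,\cdot\rangle-\beta$ be an affine function on $\mathbb R\times E$ with $\|v\|=1$ that is negative on $\{0\}\times Z$. Let $\gamma>0$, and let $\varphi:K\to[0,\nu\gamma]$ be continuous, with $\ell(F(s))\ge\gamma$ whenever $\varphi(s)>0$. Then, for each $\varepsilon>0$, there is an $\varepsilon$-extension of $\mathcal A$ whose state $F'$ satisfies*

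$$\|F'(s)-\bar w\|\le\|F(s)-\varphi(s)v-\bar w\|+\eta\varphi(s)+\varepsilon\quad\text{for all }s\in K,\ \bar w\in\Omega. \tag{12}$$

**Proof** Choose $\nu\in\,]0,1/16]$ such that

$$\Big|\frac{u^3}{1+\kappa u^2}-1\Big|\le\eta\quad\text{whenever }|u-1|\le8\nu\text{ and }0\le\kappa\le8\nu/\underline\rho. \tag{13}$$

Let $N$ be the horizon of $\mathcal A$, and let $x_n(s)$ be its iterates. We first define a model iteration with the desired effect and then reproduce it by a system.

*Step 1: The model.* Let $P$ be a plateau with first element $m>N$. Put

$$b:=\iota_mv,\qquad a^*:=\langle b,\cdot\rangle-\beta,\qquad d_m:=\max_s\|x_m(s)-\iota_mF(s)\|.$$

On $Z$, we have $a^*=\ell(0,\cdot)<0$. As $m\to\infty$, we have $d_m\to0$, and $\bar a(s):=a^*(x_m(s))$ tends uniformly to $\ell(F(s))$. Take $m$ so large that $\|c_m\|^2\le2$, $d_m\le\varepsilon/9$, and $\bar a(s)\ge\gamma/2$ whenever $\varphi(s)>0$. Step 2 imposes one more lower bound on $m$.

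Set $\Theta:=\sum_{n\in P}\theta_n$ and

$$\mu_n(s):=\frac{\varphi(s)}{\Theta\max\{\bar a(s),\gamma/2\}^3}\quad(n\in P),\qquad\mu_n(s):=0\quad(n\notin P).$$

Define $\tilde x_n:=x_n$ for $n\le N$ and, for $n\ge N$,

$$\tilde x_{n+1}:=T_n(\tilde x_n-\tau_nb),\qquad\tau_n:=\frac{\theta_n\,\mu_n\,a^*(\tilde x_n)_+^3}{1+\mu_n\|b\|^2a^*(\tilde x_n)_+^2}. \tag{14}$$

Thus $\tilde x_n=x_n$ for $n\le m$. We claim that

$$\tau:=\sum_{n\in P}\tau_n\quad\text{satisfies}\quad|\tau-\varphi|\le\eta\varphi. \tag{15}$$

This is clear where $\varphi=0$, so suppose that $\varphi(s)>0$. If $n,n+1\in P$, then (8) shows that $T_n=T_{m-1}$ is a projection, which fixes $x_m$. Hence, for $n\in P$,

$$c_n=c_m\qquad\text{and}\qquad\|\tilde x_n-x_m\|\le\|b\|\sum_{m\le i<n}\tau_i.$$

If the last sum is at most $2\varphi$, then $u:=a^*(\tilde x_n)/\bar a$ satisfies $|u-1|\le4\varphi/\bar a\le8\nu$. In that case,

$$\tau_n=\frac{\theta_n\varphi}{\Theta}\cdot\frac{u^3}{1+\kappa u^2},\qquad\kappa:=\frac{\|b\|^2\varphi}{\Theta\bar a}\le\frac{8\nu}{\underline\rho}.$$

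Induction and (13) now give $|\tau_n-\theta_n\varphi/\Theta|\le\eta\theta_n\varphi/\Theta$ for all $n\in P$. This proves (15).

*Step 2: Behavior of the model.* Put $w_m:=F(s)$ and $w_{n+1}:=\mathbb P_\Omega(w_n-\tau_nv)$. After the plateau, this sequence has a constant value $w_\infty(s)$.

Write $F(s)=(\xi,z)$. If $\varphi(s)>0$, then $\ell(0,z)<0$ implies $\xi>\ell(F(s))\ge\gamma\ge\tau$. Hence, for every $s$, the first coordinate of $w_n-\tau_nv$ stays in $[0,2\xi]$. Since $b=\iota_nv$ on $P$, (7) and nonexpansiveness give

$$\|\tilde x_n-\iota_nw_n\|\le d_m\quad\text{for each }n\ge m. \tag{16}$$

Let $\bar w\in\Omega$. If $\tau>0$, the points $\bar w_n:=F+\tau^{-1}\big(\sum_{m\le i<n}\tau_i\big)(\bar w-F)$ belong to $\Omega$. Therefore,

$$\|w_{n+1}-\bar w_{n+1}\|\le\|w_n-\bar w_n\|+\frac{\tau_n}{\tau}\|F-\tau v-\bar w\|.$$

Summing and using (15), we obtain

$$\|w_\infty-\bar w\|\le\|F-\varphi v-\bar w\|+\eta\varphi. \tag{17}$$

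This also holds if $\tau=0$, since then $\varphi=0$.

By (16), every continuous affine function $a$ on $X$ satisfies

$$a(\tilde x_n(s))\le\max_Za+\|\nabla a\|d_m+2\max_K\|F\|\cdot|\langle\nabla a,(c_n,0,0)\rangle|\quad(n\ge m).$$

Recall that $c_n\rightharpoonup0$ and that $\mathcal A$ is admissible. We can thus fix $m$ so large that $\sqrt2\,d_m<-\max_Z\ell(0,\cdot)$ and

$$\sup_{n\ge N,\ s\in K}a(\tilde x_n(s))<0\quad\text{for each function }a\text{ of }\mathcal A. \tag{18}$$

The same estimate, applied to $a^*$, then gives $N'>\max P$ with $h_{N'}<h_{N'-1}$ and

$$\sup_{n\ge N',\ s\in K}a^*(\tilde x_n(s))<0. \tag{19}$$

*Step 3: Encoding the coefficients $\mu_n$.* We need a label that is almost unaffected by $\mathcal A$ relative to its initial size. To have one available exactly, we adopt from here on the convention that **each affine function in a system depends on only finitely many labels**. This is part of the meaning of "system" in this lemma and below; the empty system and all systems that we construct satisfy it.

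Choose a label $k$ on which no function of $\mathcal A$ depends, and write $\pi:=\pi_k$. Neither $G_{\mathcal A}$ nor $b$ has a component in this label. By (9), $\pi\tilde x_n(s)=h_n(1,s)$ for all $n$. Put

$$\Gamma:=\{h_n(1,s):N\le n<N',\ s\in K\},\qquad\Gamma':=\{h(1,s):0\le h\le h_{N'},\ s\in K\}.$$

The first coordinate strictly separates these compact sets. Since $\mu_n$ depends on $n$ only through its plateau, the rule $h_n(1,s)\mapsto\mu_n(s)$ defines a continuous function $\mu\ge0$ on $\Gamma$. Apply Lemma 2.1 to $(\mu+\varepsilon')^{-1/2}$ with small $\varepsilon'>0$. We obtain a finite sum

$$M=\sum_j\kappa_j(u_j)_+,\qquad u_j\text{ affine and negative on }\Gamma',$$

such that $M>0$ on $\Gamma$ and $M^{-2}$ is as close to $\mu$ on $\Gamma$ as we wish.

Let $\hat x_n$ be the model (14) with $\mu_n(s)$ replaced by $M(h_n(1,s))^{-2}$ for $N\le n<N'$. Again, $\pi\hat x_n(s)=h_n(1,s)$. A step of (14) is uniformly continuous in $(\tilde x_n,\mu_n)$ on bounded sets, and from time $N'$ both models follow the nonexpansive maps $T_n$. We can therefore fix $M$ so that

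$$\sup_{n,s}\|\hat x_n(s)-\tilde x_n(s)\|\le\varepsilon/9$$

and (18) and (19) remain valid for $\hat x_n$. In addition, $\sup_{n\ge N',s}u_j(\pi\hat x_n(s))<0$ for each $j$.

*Step 4: The extension.* For $\sigma>0$, let $\mathcal B_\sigma$ consist of $(a^*,0)$ and the pairs $(\sigma u_j\circ\pi,\ \kappa_j/\sigma)$. This is a system, because $0\in\Gamma'$. In formula (10) for $\mathcal B_\sigma$, the sum containing the coefficients $\kappa_j/\sigma$ equals $M\circ\pi$. The functions $u_j$ contribute only $O(\sigma^2)$ to the other sums. Consequently, as $\sigma\to0$,

$$G_{\mathcal B_\sigma}\longrightarrow\frac{(a^*)_+^3}{\|b\|^2(a^*)_+^2+(M\circ\pi)^2}\,b, \tag{20}$$

uniformly on bounded sets on which $M\circ\pi$ is bounded away from zero. After multiplication by $\theta_n$, the limit is the displacement in (14) with $\mu_n=(M\circ\pi)^{-2}$.

Let $\mathcal A'$ be $\mathcal A$ together with a positive multiple of $\mathcal B_\sigma$, scaled so that $|\mathcal A'\setminus\mathcal A|\le\sigma$. Denote its iterates by $x'_n$. We show that $x'_n(s)\to\hat x_n(s)$ as $\sigma\to0$, uniformly in $n$ and $s$.

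- For $n\le N$, this is Lemma 3.1. For small $\sigma$, it also gives $p_{\mathcal A'}(x'_n)\ge p_{\mathcal A}(x'_n)>0$ when $n<N$.
- Suppose that the convergence holds at a time $n$ with $N\le n<N'$. For small $\sigma$, all functions of $\mathcal A$ are negative at $x'_n$ by (18), and $M(\pi x'_n)$ is bounded away from zero. Hence $p_{\mathcal A'}(x'_n)>0$ and, by scale invariance, $G_{\mathcal A'}(x'_n)=G_{\mathcal B_\sigma}(x'_n)$. Now (20) gives the convergence at time $n+1$.
- The functions of $\mathcal A$, together with $a^*$ and the $u_j\circ\pi$, are bounded above by a negative constant on all balls of some fixed radius around the points $\hat x_n(s)$ with $n\ge N'$. This radius does not depend on $\sigma$. For small $\sigma$, induction gives $x'_{n+1}=T_nx'_n$ and $\|x'_n-\hat x_n\|\le\|x'_{N'}-\hat x_{N'}\|$ for all $n\ge N'$.

Thus, for small $\sigma\le\varepsilon$, the system $\mathcal A'$ is admissible with horizon $N'$, and $\|x'_n-\hat x_n\|\le\varepsilon/9$. By (16), $\|x'_n-\iota_nw_\infty\|\le\varepsilon/3$ for $n\ge N'$, so $\|F'-w_\infty\|\le\varepsilon/3$. Together with (17), this proves (12). Finally, $\|x'_{N'}-\iota_{N'}F'\|\le(1+\sqrt2)\varepsilon/3\le\varepsilon$. $\square$

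**Lemma 3.3** *Let $\mathcal A$ be admissible with state $F$. Let $F^*:K\to\Omega$ be continuous, with positive first coordinate and with $F^*\prec F$ pointwise. Then, for each $\varepsilon>0$, some $\varepsilon$-extension of $\mathcal A$ has its state uniformly within $\varepsilon$ of $F^*$.*

**Proof** For $\vartheta\in[0,1]$, define $F_\vartheta$ by $\psi_{F_\vartheta}=(1-\vartheta)\psi_F+\vartheta\psi_{F^*}$. By (3), its first coordinate is positive, and its derivative $\dot F_\vartheta(s)$ with respect to $\vartheta$ is jointly continuous. Differentiation gives

$$2\langle\dot F_\vartheta,F_\vartheta-(0,\zeta)\rangle=\psi_{F^*}(\zeta)-\psi_F(\zeta)<0.$$

Put $v_\vartheta:=-\dot F_\vartheta/\|\dot F_\vartheta\|$ and $B:=\max\|\dot F_\vartheta(s)\|$. By compactness, there is $\gamma>0$ such that

$$\langle v_\vartheta(s),F_\vartheta(s)-(0,\zeta)\rangle\ge3\gamma\quad\text{for all }\vartheta,\ s,\ \zeta. \tag{21}$$

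We may assume that $\varepsilon\le\gamma/2$. Let $\eta:=\min\{1/2,\varepsilon/(4B)\}$, and take $\nu$ from Lemma 3.2. Choose an integer $m\ge B/(\nu\gamma)$, a partition of unity $\chi_1,\dots,\chi_l$ on $K$ and points $s_j\in K$ such that

$$\|F_\vartheta(s)-F_{\vartheta'}(s_j)\|\le\gamma/2,\qquad\|v_\vartheta(s)-v_{\vartheta'}(s_j)\|\le\eta \tag{22}$$

whenever $\chi_j(s)>0$ and $|\vartheta-\vartheta'|\le1/m$.

We apply Lemma 3.2, with accuracy $\varepsilon/(2ml)$, once for each pair $(i,j)$ with $0\le i<m$ and $1\le j\le l$, in lexicographic order. For this pair, put

$$\vartheta^-(s):=\frac{i+\chi_1(s)+\dots+\chi_{j-1}(s)}m,\qquad\vartheta^+(s):=\vartheta^-(s)+\frac{\chi_j(s)}m,$$

and use the data

$$v:=v_{i/m}(s_j),\qquad\ell(w):=\langle v,w-F_{i/m}(s_j)\rangle+2\gamma,\qquad\varphi(s):=\int_{\vartheta^-(s)}^{\vartheta^+(s)}\|\dot F_\vartheta(s)\|\,d\vartheta.$$

By (21), $\ell\le-\gamma$ on $\{0\}\times Z$. Also, $\varphi\le B/m\le\nu\gamma$.

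Suppose that the current state $\hat F$ is within $\varepsilon$ of $F_{\vartheta^-}$. Then (22) gives $\ell(\hat F(s))\ge\gamma$ wherever $\varphi(s)>0$, so Lemma 3.2 applies. Moreover, (22) gives $\|F_{\vartheta^-}-\varphi v-F_{\vartheta^+}\|\le\eta\varphi$. Taking $\bar w=F_{\vartheta^+}$ in (12), we find that the next state $\hat F'$ satisfies

$$\|\hat F'-F_{\vartheta^+}\|\le\|\hat F-F_{\vartheta^-}\|+2\eta\varphi+\frac{\varepsilon}{2ml}.$$

The initial error is zero, and for each $s$ the values $\varphi(s)$ add up to at most $B$. The error therefore never exceeds $2\eta B+\varepsilon/2\le\varepsilon$, which justifies all $ml$ applications. At the last one, $\vartheta^+\equiv1$, and the resulting system is the required extension. $\square$

## 4 Limits and Defects of Projection Gradient Methods for MSSFP

We can now state the classification. Recall that the parameters of Algorithm 2.1 are arbitrary but fixed, subject to the assumptions in Sect. 2.

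**Theorem 4.1** *Let $t\ge2$. Let $Z$ be a compact convex set and $K$ a compact set, each in a Hilbert space. For functions $f:K\to Z$ and $g:K\to\mathbb R_+$, the following assertions are equivalent:*

- (i) *For each $\zeta\in Z$, the function $g^2+\|f-\zeta\|^2$ is upper semicontinuous on $K$.*
- (ii) *There are a problem (1), whose solution set is isometrically identified with $Z$, and a continuous map $x_0:K\to\mathbb H_1$ such that*

$$L(x_0(s))=f(s)\quad\text{and}\quad\Delta(x_0(s))=g(s)\quad\text{for each }s\in K.$$

*When these hold, one can take $x_0$ to be an affine isometry, $C_2=\dots=C_t$, $A$ a Hilbert–Schmidt operator, and all $Q_j$ equal to one translate of the nonpositive cone of $\ell^2$.*

**Proof** (ii)$\Rightarrow$(i). The map $x\mapsto x-\rho_np(x)\nabla p(x)/\|\nabla p(x)\|^2$ is continuous where $p>0$. It fixes each zero of $p$ and does not increase the distance to it, by Theorem 2.1 with all $C_i=\mathbb H_1$. It is therefore continuous everywhere, and $x_n$ depends continuously on $x_0$. For $\zeta\in S$, weak convergence and Fejér monotonicity give

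$$\Delta(x_0)^2+\|L(x_0)-\zeta\|^2=\lim_n\|x_n-\zeta\|^2=\inf_n\|x_n-\zeta\|^2. \tag{23}$$

An infimum of continuous functions is upper semicontinuous.

(i)$\Rightarrow$(ii). Let $\{F_k\}$ be given by Lemma 2.2 for $\Phi=(g,f)$. Use the sets of Sect. 3 and the starting points (6), with $(R,\zeta_0)=F_0$. The empty system $\mathcal A_0$ has state $F_0\succ F_1$.

Suppose that $\mathcal A_{k-1}$ is admissible with state $\hat F_{k-1}\succ F_k$. Lemma 3.3 provides an $\varepsilon_k$-extension $\mathcal A_k$, with horizon $N_k$, whose state $\hat F_k$ is within $\varepsilon_k$ of $F_k$. We choose $\varepsilon_k\le2^{-k}$ so small that:

- $\hat F_k\succ F_{k+1}$, which is possible because $\psi_{F_k(s)}(\zeta)-\psi_{F_{k+1}(s)}(\zeta)$ has a positive minimum on $K\times Z$;
- $\varepsilon_k\le2^{-k}\varepsilon_j'$ for $1\le j<k$, where $\varepsilon_j'$ is given by Lemma 3.1 for $\mathcal A_j$ and accuracy $2^{-j}$.

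The union $\mathcal A:=\bigcup_k\mathcal A_k$ is a system, so it defines a problem of the stated form with $S=Z$. Moreover, $|\mathcal A\setminus\mathcal A_k|\le\varepsilon_k'$. By Lemma 3.1 and the definition of an extension, the iterates of $\mathcal A$ satisfy

$$\|x_{N_k}(s)-\iota_{N_k}F_k(s)\|\le2^{-k}(2+\|c_0\|)\quad\text{for all }k\ge1,\ s\in K.$$

Now $N_k\to\infty$, $F_k(s)\to(g(s),f(s))$, $c_n\rightharpoonup0$ and $\|c_n\|\to1$. Hence

$$x_{N_k}(s)\rightharpoonup f(s)\qquad\text{and}\qquad\|x_{N_k}(s)-f(s)\|\to g(s).$$

By Theorem 2.1, these subsequential limits are $L(x_0(s))$ and $\Delta(x_0(s))$. $\square$

Recall that a $G_\delta$ set is a countable intersection of open sets.

**Corollary 4.1** *In every problem (1), the starting points from which Algorithm 2.1 converges strongly form a $G_\delta$ set. Conversely, let $t\ge2$, and let $B$ be a $G_\delta$ subset of a compact set $K$ in a Hilbert space. Then there are a problem with a unique solution and an affine isometry $x_0:K\to\mathbb H_1$ such that convergence from $x_0(s)$ is strong exactly when $s\in B$.*

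**Proof** Taking the infimum over $\zeta\in S$ in (23) shows that $\Delta^2$ is upper semicontinuous, so its zero set is $G_\delta$. Conversely, write $B=\bigcap_kO_k$ with $O_k$ open in $K$. The function $g:=\sup_k2^{-k}\mathbf 1_{K\setminus O_k}$ is upper semicontinuous and vanishes exactly on $B$. Apply Theorem 4.1 with $Z=\{0\}$. $\square$

**Corollary 4.2** *Let $t\ge2$, let $Z$ be compact and convex, and let $R_0>0$. There is a single problem with solution set $Z$ that has the following property. Every pair $(f,g)$ on a compact metric space that satisfies Theorem 4.1(i) and $g\le R_0$ is the limit and defect of a continuous family of starting points.*

**Proof** Put $R:=R_0+\operatorname{diam}Z+1$. Let $\mathcal K$ be the set of sequences $\{w_k\}$ in $[0,R]\times Z$ with $\psi_{w_{k+1}}\le\psi_{w_k}$ for all $k$. In the product topology, it is compact and metrizable, so it is homeomorphic to a compact subset of $\ell^2$.

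For each such sequence, the functions $\psi_{w_k}$ converge uniformly, so $\{w_k\}$ has a limit $\Phi$ by (2). Since $\psi_\Phi(\zeta)=\inf_k\psi_{w_k}(\zeta)$, the map $\Phi:\mathcal K\to\Omega$ satisfies condition (i). Realize it by Theorem 4.1, with starting points $x_0:\mathcal K\to\mathbb H_1$.

Given $(f,g)$, Lemma 2.2 yields a continuous map $s\mapsto\{F_k(s)\}_k$ into $\mathcal K$, whose composition with $\Phi$ is $(g,f)$. Its composition with $x_0$ is the required family. $\square$

For completeness, we check that the hypothesis $t\ge2$ cannot be dropped.

**Proposition 4.1** *If $t=1$, then $L$ and $\Delta$ are continuous.*

**Proof** Put $\phi:=\sqrt p$, which is convex, and $\gamma:=1-\bar\rho/4$. Convexity gives $\langle\nabla p(x),x-y\rangle\ge2\phi(x)(\phi(x)-\phi(y))$. Thus, for $y\in C_1$,

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-4\lambda_n\phi(x_n)\big(\gamma\phi(x_n)-\phi(y)\big). \tag{24}$$

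Taking $y\in S$ shows that $\sum_n\lambda_np(x_n)<\infty$.

Let $\{x'_m\}$ be another orbit, and fix $N\ge1$. Starting at $(n,m)=(N,N)$, increase $m$ by one if $\phi(x_n)\le\gamma\phi(x'_m)$, and increase $n$ by one otherwise. Applying (24) to the orbit that moves gives, along this path,

$$\|x_n-x'_m\|^2\le\varepsilon_N^2:=\|x_N-x'_N\|^2+\frac4\gamma\sum_{i\ge N}\lambda_ip(x_i).$$

If one index eventually stops, then $\phi$ vanishes at the corresponding iterate, because $\phi$ tends to zero along the other orbit. That iterate is then a solution, and its orbit is constant from there on. In every case,

$$\|L(x_0)-L(x'_0)\|\le\varepsilon_N,\qquad\Big|\lim_n\|x_n-\zeta\|-\lim_m\|x'_m-\zeta\|\Big|\le\varepsilon_N\quad(\zeta\in S).$$

Let $x'_0\to x_0$ and then $N\to\infty$, and use (23). $\square$

**Remark 4.1** If $\lambda_n$ is replaced by a constant in $]0,2/\operatorname{Lip}(\nabla p)[$, then every step is nonexpansive. Hence $L$ is nonexpansive and, by (23), $\Delta$ is continuous. None of the examples below can occur with that step size. Moreover, the constraint on $Ax$ in our construction is redundant, since $S=C_1\cap C_2$. Deleting it leaves the solution set unchanged and makes $L$ nonexpansive.

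We close with three examples. In each, $t\ge2$ and $K=[0,1]$, so the starting points form a segment.

**Example 4.1** By Corollary 4.1, there is a problem with a unique solution for which convergence from $x_0(s)$ is strong exactly when $s$ is irrational. If we take instead a dense $G_\delta$ set of measure zero, convergence is strong for a generic $s$ but fails to be strong for almost every $s$.

**Example 4.2** Let $Z=[0,1]$ and $f=g=\mathbf 1_{\{0\}}$. Condition (i) holds because $\zeta^2\le1+(1-\zeta)^2$ on $Z$. The iterates converge strongly to the solution $0$ for every $s>0$, but weakly to the solution $1$ for $s=0$. Thus the weak convergence in [8, Theorem 3.1] need not be uniform on a segment, even when tested against one fixed vector.

**Example 4.3** Let $Z=[0,1]^2$, let $f$ be a Peano curve, and let $g=0$. All orbits from the segment converge strongly, and their limits fill the whole two-dimensional solution set.

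## 5 Conclusions

We considered the self-adaptive projection gradient methods of [8] with exact projections, intermittent control, parameters fixed in advance and at least two sets in the domain space. For compact solution sets, we determined all possible weak limits and defects on compact sets of starting points. In this setting, the convergence theorem of [8] admits no further general conclusion about these two quantities beyond the semicontinuity implied by Fejér monotonicity. The classification does not cover noncompact solution sets or the relaxed methods of [8, Sect. 4].
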